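\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\atanh}{atanh}

\title{The Optimal Repair Reserve for Deep Equilibrium Networks: A Linear Precision Law with a Logarithmic Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Borisevich's certified trainer for deep equilibrium networks (DEQs) reaches accuracy $2^{-b}$ by activating $O(b)$ rank-one channels. We determine how far this reserve can be reduced when the base network is frozen. A guarantee for all labels requires a \emph{uniform gate}: one channel must approximate any residual direction within some $\eps<1/2$. For fixed $\eps$, a batch of $m$ samples, and targets near the initial prediction, we show that the worst-case reserve is $\Theta(\min\{b,\log m\})$.

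The lower bound also holds for the nonlinear network and targets of unit size. We construct contractive $\tanh$ DEQs on which the trainer accepts every such target and leaves residual at most $\eps^R$ after $R$ channels. For most targets, every rank-$R$ update leaves residual at least $(1-o(1))\eps^R$ when $R=o(\sqrt{\log m})$, and at least $2^{-O(R)}$ up to $R=\Theta(\log m)$. The competing update may have norm and inverse-Jacobian bound exponential in $m$. For the upper bound, we prove that a bilinear map into $\R^m$ that approximates every unit vector within $1/2$ becomes exactly onto when $O(\log m)$ copies are added. This gives a trainer whose reserve does not depend on $b$.
\end{abstract}

\section{Introduction}
A deep equilibrium network (DEQ) obtains its hidden state by solving a fixed-point equation~\cite{bai}. Borisevich~\cite{source} recently analyzed a trainer that enlarges the recurrent weight of such a network as it runs. When the active parameters cannot move the predictions along the residual, an unused rank-one channel is programmed to supply that direction. Every certified pass shrinks the residual by a constant factor, so $3(b+\ell)$ channels take a residual of size $2^\ell$ down to $2^{-b}$ \cite[Theorem~7.9]{source}.

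This reserve is unusual because it depends on the precision and not on the number $m$ of samples. That raises two questions. The channels are chosen greedily from first derivatives, so a joint choice that exploits the nonlinearity might need far fewer. It is also unclear whether the reserve must keep growing with $b$. We answer both questions for networks whose repair step works for every residual direction, with relative error $\eps<1/2$.

First, a joint choice may gain essentially nothing. Theorem~\ref{thm:greedy} constructs networks with a parameter $r=\Theta(\log m)$ for which the least residual $\err_R(y)$ attainable with $R$ channels satisfies
\[
 \Bigl(1-\frac1r\Bigr)\Bigl(1-\frac Rr\Bigr)^{R/2}\eps^R
 \;\le\;\err_R(y)\;\le\;\eps^R,\qquad 0\le R\le r/2,
\]
for most unit targets $y$. The certified trainer attains the right side. The left side holds for all recurrent updates within a prescribed norm and conditioning bound, however they are computed.

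Second, the growth stops. Once one channel approximates every direction, a random bank of $O(\log m)$ channels has a surjective training Jacobian (Theorem~\ref{thm:bank}). Switching to this bank removes $b$ from the reserve (Theorem~\ref{thm:cap}). For nearby targets the two bounds meet at $\Theta(\min\{b,\log m\})$ (Theorem~\ref{thm:law}). Section~\ref{sec:bird} outlines both mechanisms before the proofs.

\section{Related work and rank complexity}
\subsection{Channel reserves and adapter rank}
The training lower bound in \cite[Theorem~8.2]{source} counts inner steps under one particular certificate, and its instance is solved by a single direct update. No lower bound on the number of channels is given there.

Channels are rank-one adapters in the sense of LoRA~\cite{lora}. Zeng and Lee~\cite{zeng} study the rank needed to reproduce a target network, and Conangla Planes~\cite{conangla} bounds the error of attention adapters by spectral tails of a target update. For a finite batch and a linearized model, Jang, Lee, and Ryu~\cite{jang} show that a solution, if one exists, can be taken of rank $O(\sqrt m)$. Under a uniform gate we lower this to $O(\log m)$ and show that this order is sharp. Counting parameters in a network of width $n$ gives only $R\ge m/(2n)$, which is less than one in our main example.

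\subsection{Greedy approximation and algebraic tools}
The decay $\eps^R$ is the usual finite-dimensional rate of matching pursuit~\cite{mallat}. For tensors, the analogue of the gate error is measured by the best rank-one approximation ratio; see~\cite{kozhasov}.

Several ingredients below are classical. Our samples form a Chung--Yao interpolation lattice~\cite{chungyao}, also called a star configuration. The forms that vanish on a subspace of codimension $R$ are the forms of slice rank at most $R$. Lemma~\ref{lem:tangent} contains a quantitative version of Flanders' argument for spaces of matrices of bounded rank~\cite{flanders}, obtained through the maximal-volume principle~\cite{goreinov}. Cohen and Moshkovitz~\cite{cohen} use related tangent spaces to analyze bilinear maps. Bounding approximation power by counting sign patterns is Warren's method~\cite{warren}. Adding generic tangent spaces is the idea behind Terracini's lemma, and Blekherman and Teitler~\cite{blekherman} pass from generic to maximal rank.

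\subsection{Contribution and remaining boundary}
What we add is the sharp relation between approximate realization by one channel and exact realization by several, together with $\tanh$ networks that attain it. The base network is frozen throughout. Our lower-bound instances have small inputs and a large readout, all with polynomially many bits. For targets far from the initial prediction, our upper and lower bounds differ by a factor that is logarithmic in the dimensions and the conditioning.

\section{The DEQ architecture and the reserve problem}
Vector norms are Euclidean and matrix norms are operator norms. Given a base weight $W\in\R^{n\times n}$, a readout $w$, and inputs $u_1,\dots,u_m\in\R^n$, an update $E$ produces
\begin{equation}\label{eq:deq}
 x_i=\tanh\bigl((W+E)x_i+u_i\bigr),\qquad F_i(E)=w^Tx_i .
\end{equation}
A fixed input matrix and bias are absorbed into the $u_i$. A channel adds a multiple of $pq^T$ to $E$, so $R$ channels represent exactly the updates of rank at most $R$. Only $E$ is trained.

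We recall the tests of~\cite{source} in the case we need. Write the residual as $\Delta=y-F(E)=cd$ with $\norm d=1$. A pass latches a channel at unit amplitude and trains its scalar coefficient $s$ on $|s|\le c$. Its Jacobian column is $J(s)=DF(E+spq^T)[pq^T]$. The stability test \cite[Theorem~7.5]{source} asks, for some $\tau>0$, that
\begin{equation}\label{eq:stable}
 \norm{J(0)-d}\le\eps_0,\qquad \norm{J(s)-J(0)}\le\omega,\qquad
 2(\tau+\eps_0+\omega)<1 .
\end{equation}
If $J$ is $K_J$-Lipschitz, a single step $v$ meets the finite-pass test \cite[Theorem~7.6]{source} when
\begin{equation}\label{eq:pass}
 |v|\le c,\qquad \norm{J(s)v-\Delta}\le c/2,\qquad K_Jc^2\le c/4 .
\end{equation}
Call a run \emph{accepted} if every pass satisfies \eqref{eq:stable} and \eqref{eq:pass}, has well-posed inference on its region, and has polynomial bit cost. Such a run lies in the promise class of \cite[Assumption~7.8]{source}.

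\begin{definition}[Uniform gate]
The gate at $E$ is the bilinear map $G(p,q)=DF(E)[pq^T]$. It is $(\eps,S)$-uniform if for every unit $d\in\R^m$ there are $p,q$ with $\norm p\norm q\le S$ and $\norm{G(p,q)-d}\le\eps$.
\end{definition}

This condition is forced by any guarantee that does not depend on the labels. No parameter is active before the first latch, so the first pass needs a repair. Then \eqref{eq:stable} gives $\norm{G(p,q)-d}<1/2$. If this is possible for every unit $d$, compactness of the sphere makes the gate $(\eps,S)$-uniform for some $\eps<1/2$ and some $S$.

\begin{definition}[Admissible updates]
An update is $K$-admissible if
\[
 \norm{W+E}\le K,\qquad \norm{(\Id-W-E)^{-1}}\le K .
\]
We write $\err_R(y)$ for the infimum of $\norm{F(E)-y}$ over real $K$-admissible updates of rank at most $R$.
\end{definition}

The second inequality bounds the inverse state Jacobian at the single point $x=u=0$. No contraction is assumed. As in \cite[Theorem~4.6]{source}, the state $x_i$ is selected by sweeping the input from $0$ to $u_i$, starting at $x=0$. Lemma~\ref{lem:small} shows that this sweep is defined for every admissible update of our instances. If the equilibrium is unique, it is the one selected.

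For the last definition, fix equilibria at $E=0$ with invertible state Jacobians, so that $F$ is analytic near zero.

\begin{definition}[Local reserve]
For $1\le b\le\infty$, the local reserve is the least $R$ for which there are $C_0,c_0>0$ with the following property. Whenever $c=\norm{y-F(0)}\le c_0$, some $E$ of rank at most $R$ satisfies $\norm E\le C_0c$ and $\norm{F(E)-y}\le2^{-b}c$.
\end{definition}

\section{The two mechanisms from a bird's-eye view}\label{sec:bird}
\paragraph{Make one channel useful.}
Take $h$ hyperplanes in general position in $\R^{r+1}$, and place a sample on each line where $r$ of them meet. A channel that reads the equation of one hyperplane can correct all samples off that hyperplane. Each sample lies on only $r$ hyperplanes, so some choice leaves at most a fraction $r/h$ of the squared residual.

\paragraph{Find inputs that an update cannot affect.}
We arrange that the base states lie in a space of dimension $r+1$. An update of rank $R$ annihilates a subspace of codimension $R$ in that space. On the corresponding inputs the nonlinear equilibrium does not change at all.

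\paragraph{Transfer the obstruction to the batch.}
Those inputs need not be samples. At small amplitude, however, the output is nearly a polynomial determined by its values on the batch. Its vanishing on a subspace imposes about $(r/h)^Rm$ linear conditions on the predictions. There are too few subspaces for a good choice to help with a random target.

\paragraph{Exhaust dimensions.}
A bilinear map that approximates all directions has a tangent space covering a constant fraction of the dimensions of any output subspace. Each new pair of channels therefore removes a constant fraction of the dimensions still missing. None are left after $O(\log m)$ pairs.

\section{An obstruction for every admissible low-rank update}
Fix an integer $r\ge2$, an odd integer $k\ge3$, and an integer $K\ge4$. Put
\[
 h=r+k,\qquad m=\binom hr,\qquad m_R=\binom{h-R}k,\qquad
 \Gamma=h^{3rk},\qquad \eta=2^{-h^2}.
\]
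Samples are indexed by the $r$-element subsets $I$ of $[h]=\{1,\dots,h\}$.

\subsection{The sample configuration}
For $t\in[h]$ and $z\in\R^{r+1}$, let
\[
 a_t(z)=\frac1{2h^r}\sum_{j=0}^rz_jt^j .
\]
These linear forms have norm at most one. Let $z_I$ be the normalized coefficient vector of the polynomial $\prod_{s\in I}(T-s)$. Then $a_t(z_I)=0$ exactly when $t\in I$. Define
\[
 \nu_I=\prod_{t\notin I}a_t(z_I),\qquad
 \lambda_I=\nu_I^{-1}\prod_{t\notin I}a_t .
\]
Let $\mathcal P_k$ be the space of forms of degree $k$ on $\R^{r+1}$, and put $\ev f=(f(z_I))_I$. For a subspace $Z\subset\R^{r+1}$ and $0\le R\le r$, set
\[
 V_Z=\{\ev f: f\in\mathcal P_k,\ f|_Z=0\},\qquad
 \mathcal V_R=\bigcup_{\operatorname{codim}Z=R}V_Z .
\]

\begin{lemma}[Interpolation on the batch]\label{lem:star}
The map $\ev:\mathcal P_k\to\R^m$ is an isomorphism sending $\lambda_I$ to the basis vector $e_I$. Every $f\in\mathcal P_k$ is $k\Gamma\sqrt m\norm{\ev f}$-Lipschitz on the unit ball. If $Z$ has codimension $R$, then $V_Z$ has codimension $m_R$. Moreover $|\nu_I|\ge1/\Gamma$.
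\end{lemma}
\begin{proof}
If $I'\ne I$, some $t\in I'\setminus I$ gives a factor of $\lambda_I$ that vanishes at $z_{I'}$. Thus $\ev\lambda_I=e_I$, and $\dim\mathcal P_k=m$ proves the first claim.

The coefficient vector defining $z_I$ has norm at most $(h+1)^r$, and its polynomial takes a nonzero integer value at each $t\notin I$. Hence $|a_t(z_I)|\ge(2h^r(h+1)^r)^{-1}\ge h^{-3r}$, and $|\nu_I|\ge1/\Gamma$. Each $\lambda_I$ is therefore $k\Gamma$-Lipschitz on the unit ball. The expansion $f=\sum_If(z_I)\lambda_I$ gives the Lipschitz bound. Finally, restriction maps $\mathcal P_k$ onto the forms of degree $k$ in $r+1-R$ variables, a space of dimension $m_R$.
\end{proof}

\begin{lemma}[Distance of a random target]\label{lem:distance}
Let $0<\gamma,\delta\le1$ and $\norm{y_0}\le1$, and let $g$ be a centered Gaussian vector in $\R^m$ with covariance $\Id/m$. The probability that
\[
 \norm g\le2\quad\text{and}\quad
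 \dist(y_0+\delta g,\mathcal V_R)<(1-\gamma)\delta\sqrt{m_R/m}
\]
is at most $\bigl(18km^2\Gamma/(\gamma\delta)\bigr)^{(r+1)^2}e^{-\gamma^2m_R/16}$.
\end{lemma}
\begin{proof}
Put $\xi=\gamma\delta/(6km^2\Gamma)$. The orthogonal projections $P_Z$ onto subspaces of codimension $R$ lie in the unit ball of a normed space of dimension $(r+1)^2$. By volume comparison, a maximal $\xi$-separated set of them has at most $(3/\xi)^{(r+1)^2}$ members.

Suppose the event occurs for $y=y_0+\delta g$ and a subspace $Z$. Let $\ev f$ be the projection of $y$ onto $V_Z$, so that $\norm{\ev f}\le3$. Choose a member $P_{Z'}$ within $\xi$ of $P_Z$. The form $f-f\circ P_{Z'}$ vanishes on $Z'$, and $f\circ P_Z=0$. Lemma~\ref{lem:star} gives
\[
 \dist(\ev f,V_{Z'})\le\norm{\ev(f\circ P_{Z'}-f\circ P_Z)}
 \le3km\Gamma\xi\le\tfrac\gamma2\delta\sqrt{m_R/m}.
\]
Consequently $m\dist(y,V_{Z'})^2/\delta^2\le(1-\gamma/2)m_R$.

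For fixed $Z'$, the left side is a noncentral chi-square variable with $m_R$ degrees of freedom, which stochastically dominates the central one. Apply the bound $\Pr[\chi^2_N\le(1-t)N]\le e^{-t^2N/4}$ of~\cite{laurent} with $t=\gamma/2$, and sum over $Z'$.
\end{proof}

\subsection{The training instance}
We assign a linear form in $z$ to every neuron. These forms are the rows of a matrix $X\in\R^{n\times(r+1)}$.

There are $h$ \emph{read neurons}, with forms $a_1,\dots,a_h$ and coordinate vectors $e_1,\dots,e_h$. For each $(r+1)$-element set $C\subset[h]$ there is a \emph{chain} of $k'=(k-1)/2$ cells. Split the $k-1$ indices outside $C$ into pairs, one for each cell. The cell belonging to the pair $\{s,s'\}$ has four neurons, with forms
\[
 \beta,\ -\beta,\ \alpha,\ -\alpha,\qquad
 \alpha=\tfrac12(a_s+a_{s'}),\quad\beta=\tfrac12(a_s-a_{s'}).
\]
Thus $\alpha^2-\beta^2=a_sa_{s'}$, and $n=h+2(k-1)\binom h{r+1}$.

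Let $\iota_{C,l}$ and $o_{C,l}$ be the unit vectors $\frac12(1,1,1,1)$ and $\frac12(1,1,-1,-1)$ supported on cell $l$ of chain $C$. Set
\[
 A=5\cdot2^k\Gamma,\qquad\rho_0=\frac1{64K^3n},\qquad
 \rho=\frac{\eta\rho_0^{k+2}}{4Anm},
\]
\[
 W=\frac12\sum_C\sum_{l<k'}\iota_{C,l+1}\,o_{C,l}^T,\qquad
 w=A\rho^{-k}\sum_Co_{C,k'} .
\]
Since $o_{C,l}^TX=0$, we have
\begin{equation}\label{eq:base}
 \norm W\le\tfrac12,\qquad WX=0,\qquad w^TX=0 .
\end{equation}

Put $u(z)=\atanh(Xz)$, applied componentwise. The input $u_I$ is a dyadic vector within $\eta/(32K^3m\norm w)$ of $u(\rho z_I)$, rounded so that opposite entries in a cell stay opposite. At $E=0$, induction along each chain gives $o_{C,l}^Tx=0$, so $F(0)=0$. The instance is rational, with encoding length polynomial in $m$ and $\log K$.

The trainer will use the updates
\[
 E(\theta)=\frac1{20\Gamma}\sum_I\sum_{t\notin I}
 \frac{\theta_{I,t}}{\nu_I}\,\iota_{I\cup\{t\},1}\,e_t^T .
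\]
The matrices $\iota_{I\cup\{t\},1}e_t^T$ are orthonormal in the Frobenius inner product, so $\norm{E(\theta)}\le\norm\theta/20$. For real or complex $\theta$ with $\norm\theta\le5$, it follows that $\norm{W+E(\theta)}\le3/4$ and that $E(\theta)$ is $K$-admissible. Define the linear map $(\Sigma\theta)_I=\sum_{t\notin I}\theta_{I,t}$.

\begin{lemma}[The selected equilibrium]\label{lem:small}
Let $V$ be a complex matrix with $\norm V\le K$ and $\norm{(\Id-V)^{-1}}\le K$. For complex $u$ with $\norm u\le1/(16K^3)$, the equation $x=\tanh(Vx+u)$ has exactly one solution with $\norm x\le1/(8K^2)$. This solution is odd and $2K$-Lipschitz in $u$, and it is holomorphic along holomorphic families of such data. It is the solution selected by the input sweep.
\end{lemma}
\begin{proof}
With $\psi(v)=\tanh v-v$, the equation reads
\[
 x=(\Id-V)^{-1}\bigl(u+\psi(Vx+u)\bigr).
\]
On the stated balls, $\norm{Vx+u}\le1/(4K)$. For a complex number $v$ of this size, $|\psi'(v)|\le\tan^2|v|\le1/(8K^2)$. The right side is therefore $1/8$-Lipschitz in $x$ and $9K/8$-Lipschitz in $u$. It has norm at most $11/(128K^2)$, so it maps the state ball into its interior.

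The contraction theorem gives existence, uniqueness, and the Lipschitz bound. Uniqueness gives oddness. The iterates from zero are holomorphic in the data and converge uniformly. A continuous branch starting at zero cannot leave the ball, because no solution lies on its boundary.
\end{proof}

\begin{proposition}[Reachable predictions]\label{prop:rigid}
\leavevmode
\begin{enumerate}
\item[(i)] If $E$ is real, $K$-admissible, and of rank at most $R\le r$, then $\dist(F(E),\mathcal V_R)\le\eta$.
\item[(ii)] For complex $\theta$ with $\norm\theta\le5$, one has $\norm{F(E(\theta))-\Sigma\theta}\le\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
For complex $z$ with $\norm z\le\rho_0$, we have $\norm{Xz}\le1/(64K^3)$ and $\norm{u(z)}\le1/(32K^3)$. Given an admissible $E$, let $\phi(z)=w^Tx$, where $x$ is the solution of Lemma~\ref{lem:small} for $V=W+E$ and input $u(z)$. The function $\phi$ is odd, holomorphic, and bounded by $\norm w\le An\rho^{-k}$. Write $\phi=\sum_{j\text{ odd}}\phi_j$ in homogeneous parts, and define the form of degree $k$
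\begin{equation}\label{eq:homogenize}
 f(z)=\sum_{j\le k,\ j\text{ odd}}\rho^j\phi_j(z)\,(z^Tz)^{(k-j)/2}.
\end{equation}
Cauchy's estimate gives $|\phi_j(z_I)|\le\norm w\rho_0^{-j}$. Hence
\[
 |\phi(\rho z_I)-f(z_I)|\le2\norm w(\rho/\rho_0)^{k+2}
 \le2An\rho^2\rho_0^{-k-2}\le\frac\eta{2m}.
\]
By the Lipschitz bound, rounding the input changes each prediction by at most $\eta/(2m)$. Thus $\norm{F(E)-\ev f}\le\eta$. It remains to identify $f$ in the two cases.

(i) Choose $Z\subset\ker(EX)$ of codimension $R$, and let $z\in Z$ with $\norm z\le\rho_0$. By \eqref{eq:base}, $(W+E)Xz=0$. So $x=Xz$ solves the equilibrium equation with input $u(z)$, and it lies in the ball of Lemma~\ref{lem:small}. Therefore $\phi(z)=w^TXz=0$. Every $\phi_j$ then vanishes on $Z$, and $\ev f\in V_Z$.

(ii) Read neuron $t$ has state $a_t(z)$. Suppose a cell receives the recurrent input $v\iota_{C,l}$, and put $\tau=\tanh(v/2)$. A neuron whose form has value $\xi$ then has state $(\xi+\tau)/(1+\xi\tau)$. Combining the four states gives
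\[
 o_{C,l}^Tx=\frac{(\alpha^2-\beta^2)\,\tau(1-\tau^2)}{(1-\alpha^2\tau^2)(1-\beta^2\tau^2)}
 =\tfrac12a_s(z)a_{s'}(z)\,v\,\bigl(1+O(v^2)\bigr).
\]
The first cell of chain $C$ receives
\[
 v_C=\frac1{20\Gamma}\sum_{t\in C}\frac{\theta_{C\setminus\{t\},t}}{\nu_{C\setminus\{t\}}}\,a_t(z),
\]
and each later cell receives half the output of its predecessor. The last output is thus $2^{2-k}v_C\prod_{s\notin C}a_s(z)+O(\norm z^{k+2})$. Summing over chains,
\[
 \phi(z)=\rho^{-k}\sum_I\sum_{t\notin I}\theta_{I,t}\lambda_I(z)+O(\norm z^{k+2})
 \qquad(z\to0).
\]
So $f=\sum_{I,t}\theta_{I,t}\lambda_I$ and $\ev f=\Sigma\theta$.
\end{proof}

\subsection{Successful repairs}
Let $\Pi_t$ be the coordinate projection of $\R^m$ onto the samples $I$ that contain $t$.

\begin{proposition}[Uniform gate and one-step pass]\label{prop:pass}
Let $\theta$ be real with $\norm\theta\le3$.
\begin{enumerate}
\item[(i)] Every unit $d$ has $\min_t\norm{\Pi_td}\le\sqrt{r/h}$, and the gate at $E(\theta)$ is $(\sqrt{r/h}+\eta,1)$-uniform.
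\item[(ii)] Suppose the residual is $\Delta=cd$ with $0<c\le1$, and $\norm{\Pi_td}+4\eta\le\eps<1/2$. Then one rational channel gives a pass satisfying \eqref{eq:stable} and \eqref{eq:pass}. The pass moves $\theta$ by at most $c$, and the new residual satisfies $\norm{\Delta'-\Pi_t\Delta}\le3\eta c$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\Phi(\theta)=F(E(\theta))$. Proposition~\ref{prop:rigid}(ii) and Cauchy's estimates on unit discs give, for $\norm\theta\le4$,
\[
 \norm{D\Phi(\theta)-\Sigma}\le\eta,\qquad
 \norm{D^2\Phi(\theta)[\vartheta,\vartheta]}\le2\eta\norm\vartheta^2 .
\]
Define $\theta^{t,d}$ by $\theta^{t,d}_{I,t}=d_I$ for $I\not\ni t$, with all other entries zero. Then $\norm{\theta^{t,d}}\le1$ and $\Sigma\theta^{t,d}=d-\Pi_td$. Also $E(\theta^{t,d})=pe_t^T$ with $\norm p\le1$. Every sample contains $r$ indices, so $\sum_t\norm{\Pi_td}^2=r$. These facts prove (i).

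For (ii), choose $\vartheta$ supported on the entries $(I,t)$, with $\norm\vartheta\le1$, with $\norm{\vartheta-\theta^{t,d}}\le\eta$, and with $E(\vartheta)$ rational. Latch the rank-one matrix $E(\vartheta)$. Its column is $J(s)=D\Phi(\theta+s\vartheta)\vartheta$. The map $\Sigma$ is an isometry on this support. Hence, for $|s|\le c$, the column is $2\eta$-Lipschitz and lies within $2\eta$ of $d-\Pi_td$. So \eqref{eq:stable} holds with
\[
 \eps_0=\norm{\Pi_td}+2\eta,\qquad\omega=2\eta,\qquad\tau=(1-2\eps)/4 .
\]
A rational step $v\in[(1-\eta)c,c]$ satisfies $\norm{J(s)v-(\Delta-\Pi_t\Delta)}\le3\eta c$. Together with $2\eta c^2\le c/4$, this gives \eqref{eq:pass}. Averaging the same inequality over $0\le s\le v$ gives the bound on $\Delta'$.
\end{proof}

These passes also meet the computational requirements. The state map is a $3/4$-contraction on every pass region, so rounded iteration evaluates $F$ in polynomial time. A pass is needed only while $c\ge2^{-b-1}$. The residual, the channel, and the step can then be computed to the required accuracy on a dyadic grid, with bit length polynomial in $b$ and the instance length.

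\subsection{Lower bounds for the reserve}
\begin{theorem}[Greedy repair is optimal]\label{thm:greedy}
Fix $0<\eps<1/2$. For every sufficiently large $r$ and every integer $K\ge4$, there is a rational DEQ \eqref{eq:deq} with $F(0)=0$, with $4^r\le m\le(2e/\eps^2)^r$ samples, with $n=O(m\log m)$, and with encoding length polynomial in $m$ and $\log K$, such that the following hold.
\begin{enumerate}
\item[(i)] Every rational target with $\norm y\le1$ has an accepted run to every accuracy $2^{-b}$. Each pass uses one channel and multiplies the residual norm by at most $\eps$. Along the run, $\norm{W+E}\le3/4$ and the gate is $(\eps,1)$-uniform.
\item[(ii)] For all $y$ in an open subset of the unit sphere of normalized measure at least $1-2^{-r}$,
\[
 \err_R(y)\ge\Bigl(1-\frac1r\Bigr)\Bigl(1-\frac Rr\Bigr)^{R/2}\eps^R
 \ge\frac12\Bigl(\frac\eps{\sqrt2}\Bigr)^R
 \qquad(0\le R\le r/2).
\]
\end{enumerate}
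\end{theorem}
\begin{proof}
Let $h$ be the least integer with $h\ge r/\eps^2+1$ and $k=h-r$ odd. Then $h<r/\eps^2+3$. The size bounds follow from $(h/r)^r\le m\le(eh/r)^r$ and $\binom h{r+1}=mk/(r+1)$.

(i) We have $\sqrt{r/h}\le\eps\sqrt{1-1/h}\le\eps-\eps/(2h)$. So $\sqrt{r/h}+5\eta\le\eps$ for large $r$. In each pass, compute an index $t$ with $\norm{\Pi_td}\le\sqrt{r/h}+\eta$ and apply Proposition~\ref{prop:pass}(ii). The new residual is at most $\eps c$. The total motion of $\theta$ is at most $\sum_j\eps^j\le2$, so the proposition applies throughout.

(ii) For $R\le r/2$, we have $m_R=\binom{h-R}{r-R}\ge4^{r-R}\ge2^r$. Apply Lemma~\ref{lem:distance} with $y_0=0$, $\delta=1$, and $\gamma=1/(4r)$. Its probability bound is at most
\[
 \exp\bigl(O(r^4\log r)-2^r/(256r^2)\bigr).
\]
Gaussian concentration gives $\Pr[\norm g>1+\gamma]\le e^{-\gamma^2m/2}$. The set $\mathcal V_R$ is a cone, and $(1-\gamma)/(1+\gamma)>1-2\gamma$. So for large $r$, with probability at least $1-2^{-r}$, the uniformly distributed unit vector $y=g/\norm g$ satisfies
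\begin{equation}\label{eq:far}
 \dist(y,\mathcal V_R)>\Bigl(1-\frac1{2r}\Bigr)\sqrt{m_R/m}
 \qquad\text{for all }R\le r/2 .
\end{equation}
This condition is open. Since $\eta\le1/(2r\sqrt m)$, Proposition~\ref{prop:rigid}(i) gives $\err_R(y)\ge(1-1/r)\sqrt{m_R/m}$. Finally, $\eps^2h<r+1$ implies
\begin{equation}\label{eq:ratio}
 \frac{m_R}m=\prod_{i=0}^{R-1}\frac{r-i}{h-i}
 \ge\prod_{i=0}^{R-1}\frac{\eps^2(r-i)}{r+1}
 \ge\eps^{2R}\Bigl(1-\frac Rr\Bigr)^R,
\end{equation}
which proves the claim.
\end{proof}

Rational points are dense in the sphere, so there are rational targets to which both parts apply. For these targets and $b=o(\sqrt{\log m})$, the greedy count $\lceil b/\log_2(1/\eps)\rceil$ exceeds the optimum by at most one channel. Taking $K=2^m$ keeps the encoding length polynomial in $m$. For large $r$, the comparison class then contains every update whose norm and inverse bound obey a fixed polynomial in that length.

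The batch in Theorem~\ref{thm:greedy} is exponential in the number of channels it forces. Section~\ref{sec:cutoff} shows that for nearby targets this is unavoidable under a uniform gate. The promise in~\cite{source} concerns only the residuals of one run, and under that weaker promise a polynomial batch suffices.

\begin{theorem}[Linear reserve on a polynomial batch]\label{thm:poly}
For every sufficiently large integer $b$ and every integer $K\ge4$, there is a rational instance with $m=O(b^5)$, encoding length polynomial in $b$ and $\log K$, and initial residual at most one, which has an accepted run to accuracy $2^{-b}$ but satisfies
\[
 \err_R(y)>2^{-b}\qquad\text{for all }R\le b/6-3 .
\]
\end{theorem}
\begin{proof}
Take $k=5$, $r=\lfloor(b-13)/3\rfloor$, and $R=\lfloor r/2\rfloor\ge b/6-3$. Then
\[
 \frac{m_R}m=\prod_{i=1}^5\frac{r-R+i}{r+i}\ge\frac1{32}.
\]
Put $I_j=[r+1]\setminus\{j\}$, $y_0=\sum_{j=1}^{r+1}8^{-j}e_{I_j}$, and $\delta=8^{-r-3}$. With $\gamma=1/2$, the bound in Lemma~\ref{lem:distance} is $\exp(O(r^3\log r)-\Omega(r^5))$. Hence some $g$ with $\norm g\le3/2$ has $\dist(y_0+\delta g,\mathcal V_R)\ge\delta/(2\sqrt{32})$. Round $g$ to $O(\log m)$ bits per entry, so that $\norm g\le2$ and the distance exceeds $\delta/12$. For $y=y_0+\delta g$, Proposition~\ref{prop:rigid}(i) gives
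\[
 \err_R(y)>\delta/12-\eta>\delta/16=2^{-3r-13}\ge2^{-b}.
\]

In pass $j=1,\dots,r+1$, use $t=j$. By induction and Proposition~\ref{prop:pass}(ii), the residual $\Delta_j$ before that pass is within $3(j-1)\eta$ of $\Pi_{j-1}\cdots\Pi_1y$. It is therefore within $3\delta\le\frac3{64}8^{-j}$ of $\sum_{i\ge j}8^{-i}e_{I_i}$. Thus
\[
 \frac{\norm{\Pi_j\Delta_j}}{\norm{\Delta_j}}\le\frac{1/7+3/64}{1-3/64}<\frac14,
\]
and the pass is accepted with $\eps=1/3$. The total motion of $\theta$ is again at most two. No sample contains all of $[r+1]$, so $\Pi_{r+1}\cdots\Pi_1=0$. The final residual is at most $3(r+1)\eta\le2^{-b}$.
\end{proof}

Among trainers with admissible outputs, the count $3b$ of \cite[Theorem~7.9]{source} for $\ell=0$ is therefore optimal up to a factor $18+o(1)$.

\section{A logarithmic cutoff for uniform gates}\label{sec:cutoff}
Let $m\ge2$ and $\kappa\ge1$. Let $G:\R^n\times\R^n\to\R^m$ be any $(1/2,\kappa)$-uniform bilinear map with $\norm{G(p,q)}\le\kappa\norm p\norm q$. For $\zeta=(p,q)\in\R^{2n}$, put
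\[
 Q(\zeta)=G(p,q),\qquad T(\zeta)(p',q')=G(p',q)+G(p,q').
\]
Then $T(\zeta)$ is linear in $\zeta$, and
\[
 T(\zeta)\zeta'=T(\zeta')\zeta,\qquad Q(\zeta)=\tfrac12T(\zeta)\zeta,\qquad
 \norm{T(\zeta)}\le\kappa\norm\zeta .
\]

We use two published inequalities. Markov's inequality states that a real polynomial of degree at most $t$, bounded by one on $[0,1]$, has derivative at most $2t^2$ in absolute value there. Warren's theorem~\cite{warren} states that, for $N\ge t\ge1$, a list of $N$ real polynomials of degree at most two in $t$ variables takes at most $(8eN/t)^t$ sign patterns in $\{\pm1\}^N$.

\subsection{One tangent space covers a constant fraction}
\begin{lemma}[Large tangent spaces]\label{lem:tangent}
Put $\sigma=1/(200m^2\kappa)$. For every nonzero subspace $Y\subset\R^m$ there is a unit $\zeta$ such that $P_YT(\zeta)$ has at least $\dim Y/100$ singular values that are at least $\sigma$.
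\end{lemma}
\begin{proof}
Write $M(\zeta)=P_YT(\zeta)$. Let $\zeta_0$ maximize
\[
 \vol(\zeta)=\prod_i\max\{1,\sigma_i(M(\zeta))/\sigma\}
\]
on the closed unit ball. Let $\sigma_1,\dots,\sigma_t$ be the singular values of $M(\zeta_0)$ that are at least $\sigma$. Normalizing $\zeta_0$ can only increase them, so it suffices to rule out $t<\dim Y/100$. Assume that inequality. Let $Y'\subset Y$ be the orthogonal complement of the first $t$ left singular vectors, and let $H$ be the span of the first $t$ right singular vectors.

\emph{The complementary block is small everywhere.} We claim that
\begin{equation}\label{eq:block}
 |u^TM(\zeta)v|\le4m^2\sigma
 \qquad\text{for unit }u\in Y',\ \text{unit }v\perp H,\ \norm\zeta\le1 .
\end{equation}
Consider the matrix $M((1-s)\zeta_0+s\zeta)$ for $0\le s\le1$. Let $g(s)$ be its minor on the first $t$ left and right singular vectors of $M(\zeta_0)$. Let $f(s)$ be that minor bordered by $u$ and $v$. Put $\Lambda=\sigma_1\cdots\sigma_t=\sigma^t\vol(\zeta_0)$.

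A minor of order $j$ on orthonormal systems is bounded by the product of the $j$ largest singular values, and hence by $\sigma^j\vol$. Maximality gives $|g|\le\Lambda$ and $|f|\le\sigma\Lambda$ on $[0,1]$. At $s=0$ the bordered matrix is $\operatorname{diag}(\sigma_1,\dots,\sigma_t,\mu)$ with $|\mu|\le\sigma$. Therefore
\[
 f'(0)=\mu g'(0)+\Lambda\bigl(u^TM(\zeta)v-\mu\bigr).
\]
Markov's inequality now gives
\[
 |u^TM(\zeta)v|\le\bigl(1+2t^2+2(t+1)^2\bigr)\sigma\le4(t+1)^2\sigma .
\]
Since $t+1\le m$, this proves \eqref{eq:block}.

\emph{Only $t$ variables matter.} Let $d\in Y'$ be a unit vector. Uniformity, after balancing the norms of $p$ and $q$, gives $\zeta$ with $\norm\zeta^2\le2\kappa$ and $\norm{Q(\zeta)-d}\le1/2$. Split $\zeta=\zeta'+\zeta''$ with $\zeta'\in H$ and $\zeta''\perp H$. Then $Q(\zeta)-Q(\zeta')=T(\zeta'+\zeta''/2)\zeta''$, so \eqref{eq:block} gives
\begin{equation}\label{eq:few}
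 \norm{P_{Y'}Q(\zeta')-d}\le\tfrac12+8m^2\sigma\kappa=0.54 .
\end{equation}
If $t=0$, the left side equals one. Hence $t\ge1$.

\emph{There are too few sign patterns.} Let $N=\dim Y'>99t$, and fix an orthonormal basis of $Y'$. Apply \eqref{eq:few} to all $d\in\{\pm N^{-1/2}\}^N$. A coordinate of $P_{Y'}Q(\zeta')$ that is zero or has the wrong sign contributes at least $1/N$ to the squared error. So there are fewer than $0.3N$ such coordinates.

The coordinates of $P_{Y'}Q$ on $H$ are quadratics in $t$ variables. Adding a small constant to each removes the zeros at these finitely many points and changes no other sign. A Hamming ball of radius $0.3N$ has at most $2^{0.882N}$ points, by the binary entropy bound. Warren's theorem yields
\[
 2^N\le2^{0.882N}(8eN/t)^t .
\]
With $x=N/t$ this says $0.118x\le\log_2(8ex)$, which is false for all $x\ge99$.
\end{proof}

Taking $Y=\R^m$ shows that a uniform gate requires $n\ge m/200$. The width in Theorem~\ref{thm:greedy} is thus within a logarithmic factor of the minimum.

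\subsection{A random bank and a reserve independent of precision}
\begin{theorem}[Logarithmic bank]\label{thm:bank}
Let $s=\lfloor200\ln m\rfloor+1$, and let $\zeta_1,\dots,\zeta_s$ be independent standard Gaussian vectors in $\R^{2n}$. With probability at least $9/10$, all $\norm{\zeta_j}\le\sqrt{40ns}$ and the matrix
\[
 \mathcal T=[\,T(\zeta_1)\ \cdots\ T(\zeta_s)\,]
\]
has a right inverse of norm at most $(mn\kappa)^{O(\log m)}$. In particular, every vector in $\R^m$ is a sum of $2s$ values of $G$.
\end{theorem}
\begin{proof}
Put $D=\sqrt{40ns}$, $\delta=1/(20ms)$, and $\sigma'=(\delta\sigma)^2/(\kappa D)$. We construct subspaces $\R^m=Y_1\supset Y_2\supset\cdots$, where $Y_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. Once a subspace is zero, all later ones are zero.

Suppose $Y_j\ne0$. Lemma~\ref{lem:tangent} gives a unit $\zeta^*$, an integer $t\ge\dim Y_j/100$, and a minor $g(\zeta)$ of $P_{Y_j}T(\zeta)$ of order $t$, taken on fixed orthonormal systems, with $|g(\zeta^*)|\ge\sigma^t$. Write $\zeta_j=\xi\zeta^*+\zeta^\perp$ and condition on $\zeta^\perp$. Because $g$ is homogeneous of degree $t$,
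\[
 g(\zeta_j)=g(\zeta^*)\prod_{i=1}^t(\xi-\xi_i)
\]
for some complex numbers $\xi_i$. Each factor has modulus below $\delta$ with probability at most $\delta$. Also $\Pr[\norm{\zeta_j}>D]\le2n/D^2$. So, except with probability $1/(10s)$, we have $|g(\zeta_j)|\ge(\delta\sigma)^t$ and $\norm{\zeta_j}\le D$.

On this event, all singular values of $P_{Y_j}T(\zeta_j)$ are at most $\kappa D$. Write the one of index $\lceil t/2\rceil$ as $x\kappa D$. Then $(\delta\sigma)^t\le(\kappa D)^tx^{t/2}$, so this singular value is at least $\sigma'$. Let $Y_{j+1}$ be the orthogonal complement in $Y_j$ of the first $\lceil t/2\rceil$ left singular vectors. Then $\dim Y_{j+1}\le(1-1/200)\dim Y_j$. With probability at least $9/10$ all $s$ steps succeed, and then $Y_{s+1}=0$.

We solve $\mathcal Tv=y$ backwards, starting from $y_s=y$. Suppose $y_j\perp Y_{j+1}$. Then $P_{Y_j}y_j$ lies in the span of the singular vectors removed at step $j$. So there is $v_j$ with
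\[
 \norm{v_j}\le\norm{y_j}/\sigma',\qquad y_{j-1}:=y_j-T(\zeta_j)v_j\perp Y_j .
\]
Moreover $\norm{y_{j-1}}\le(1+\kappa D/\sigma')\norm{y_j}$. At the end $y_0=0$, and
\[
 \norm v\le\frac s{\sigma'}\bigl(1+\kappa D/\sigma'\bigr)^s\norm y .
\]
The least-norm right inverse obeys the same bound. Each $T(\zeta_j)v_j$ is a sum of two values of $G$.
\end{proof}

For a DEQ and $\zeta_j=(p_j,q_j)$, the \emph{bank} is the linear space of updates
\[
 \sum_{j=1}^s\bigl(p_j'q_j^T+p_jq_j'^T\bigr),
\]
in which the primed vectors are trained from zero. It occupies $2s$ channels, leaves the output unchanged when activated, and has training Jacobian $\mathcal T$. No programming is required.

Call $E_0$ \emph{$\kappa$-regular} if the gate there is $(1/2,\kappa)$-uniform, $\norm{DF(E_0)}\le\kappa$, and $DF$ is defined and $\kappa$-Lipschitz on the ball of radius $1/\kappa$ about $E_0$.

\begin{theorem}[Training with a capped reserve]\label{thm:cap}
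There is $c_*=(mn\kappa)^{-O(\log m)}$ such that the following hold.
\begin{enumerate}
\item[(i)] Let $E_0$ be $\kappa$-regular. With probability at least $9/10$ over the bank, every $y$ with $\norm{y-F(E_0)}\le c_*$ equals $F(E_0+E)$ for some bank update $E$ with $\norm E\le\norm{y-F(E_0)}/c_*$.
\item[(ii)] Suppose the trainer of~\cite{source} has certified passes from a residual at most $2^\ell$, $\ell\ge0$, and its pass endpoints are $\kappa$-regular. Switch to the bank once the residual is at most $c_*$. With probability at least $9/10$, every accuracy $2^{-b}$ is then reached with a total of
\[
 3\ell+O\bigl(\log m\cdot\log(mn\kappa)\bigr)
\]
channels. If $F$ and $DF$ can be evaluated in polynomial time, the bank stage has bit cost polynomial in the instance length, $b$, and $\log\kappa$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:bank} gives a right inverse of $DF(E_0)$ with values in the bank and norm at most $B=(mn\kappa)^{O(\log m)}$, where $B\ge1$. To allow for rounding, let $\mathcal R$ be any linear map into a bank with
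\[
 \norm{\mathcal R}\le2B,\qquad\norm{DF(E_0)\mathcal R-\Id}\le1/4 .
\]
Put $c_*=1/(64\kappa B^2)$ and $\Psi(v)=v+y-F(E_0+\mathcal Rv)$. For $\norm v\le4c_*$, we have $\norm{\mathcal Rv}\le8Bc_*\le1/\kappa$ and
\[
 \norm{D\Psi(v)}\le\tfrac14+16\kappa B^2c_*=\tfrac12 .
\]
Since $\norm{\Psi(0)}\le c_*$, the map sends this ball into the ball of radius $3c_*$. Its fixed point $v$ gives an exact interpolant and satisfies $\norm v\le2\norm{y-F(E_0)}$. This proves (i).

For (ii), each certified pass uses at most one channel and multiplies the residual by at most $3/4$. So $3\lceil\ell+\log_2(1/c_*)\rceil$ passes reach $c_*$, and the bank adds $2s$ channels. Round the $\zeta_j$ and $DF(E_0)$ to $O(\log m\cdot\log(mn\kappa))$ bits. The least-norm right inverse of the resulting rational matrix gives a map $\mathcal R$ as above and is computable in polynomial time. Iterating $\Psi$ with an error of at most $\nu\le c_*$ per step stays in the ball, and after $i$ steps it is within $2^{2-i}c_*+2\nu$ of the fixed point. The residual $\Psi(v)-v$ is at most $3/2$ times that distance. Hence $O(b+1)$ steps with $\nu\le\min\{c_*,2^{-b-3}\}$ suffice.
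\end{proof}

\subsection{The exact order of the local reserve}
\begin{theorem}[Reserve law]\label{thm:law}
Fix $0<\eps<1/2$. Consider $\tanh$ DEQs with real data, at most $m$ samples, and a gate at zero that is $(\eps,S)$-uniform for some $S$. For $m\ge2$ and $1\le b\le\infty$, their largest local reserve is
\[
 \Theta\bigl(\min\{b,\log m\}\bigr),
\]
with constants depending only on $\eps$.
\end{theorem}
\begin{proof}
Let $c=\norm{y-F(0)}$. Applying the gate at zero $R$ times to successive linearized residuals gives an update with
\[
 \norm E\le2Sc,\qquad\norm{F(0)+DF(0)E-y}\le\eps^Rc .
\]
The Taylor remainder is $O(c^2)$, so $\lceil b\rceil+1$ channels suffice for small $c$. The point zero is $\kappa$-regular for some $\kappa$. By Theorem~\ref{thm:cap}(i), at most $400\ln m+2$ channels suffice even for $b=\infty$. (A batch with one sample needs only one channel.)

For the lower bound, one channel is always necessary, so we may assume that $b$ and $m$ are large. Take the network of Theorem~\ref{thm:greedy} with $K=4$ and $r=\lfloor\log m/\log(2e/\eps^2)\rfloor$, and use the unrounded inputs $u(\rho z_I)$. Propositions~\ref{prop:rigid} and~\ref{prop:pass}(i) remain valid, so the gate is $(\eps,1)$-uniform. The base states are $\rho Xz_I$.

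Put $D_z=\Id-\operatorname{diag}(Xz)^2$. Chains have $k'$ cells, so $(D_zW)^{k'}=0$. Implicit differentiation shows that $(DF(0)E)_I$ is the value at $z=\rho z_I$ of
\[
 \sum_{i<k'}w^T(D_zW)^iD_zEXz .
\]
This is an odd polynomial of degree at most $k$ that vanishes on $\ker(EX)$. Homogenizing as in \eqref{eq:homogenize} gives $DF(0)E\in\mathcal V_R$ whenever $E$ has rank at most $R\le r$.

Suppose the local reserve is $R\le r/2$. Take a unit $y$ satisfying \eqref{eq:far}, and apply the definition to the targets $cy$ as $c\to0$. The Taylor remainder is $O(c^2)$, so $\dist(y,\mathcal V_R)\le2^{-b}$. By \eqref{eq:far} and \eqref{eq:ratio}, $2^{-b}\ge\frac12(\eps/\sqrt2)^R$. The reserve is therefore at least
\[
 \min\Bigl\{\frac r2,\ \frac{b-1}{\log_2(\sqrt2/\eps)}\Bigr\}.\qedhere
\]
\end{proof}

In this example $\mathcal V_{\lfloor r/2\rfloor}\ne\R^m$. So the logarithmic number of summands in Theorem~\ref{thm:bank} is necessary, even when their norms are unrestricted.

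\subsection{Bounds and boundaries at a glance}
\begin{center}
\small
\begin{tabular}{@{}p{0.36\linewidth}p{0.27\linewidth}p{0.30\linewidth}@{}}
\toprule
setting & worst-case lower bound & upper bound\\
\midrule
uniform gate, nearby targets
& $\Omega(\min\{b,\log m\})$\newline(Thm.~\ref{thm:law})
& $O(\min\{b,\log m\})$\newline(Thm.~\ref{thm:law})\\
\addlinespace
uniform gates along an accepted run, unit targets
& $\Omega(\min\{b,\log m\})$\newline(Thm.~\ref{thm:greedy})
& $O(\min\{b,\log m\log(mn\kappa)\})$\newline(\cite{source}, Thm.~\ref{thm:cap})\\
\addlinespace
one accepted run, $m=\mathrm{poly}(b)$, residual at most one
& $b/6-3$\newline(Thm.~\ref{thm:poly})
& $3b$\newline(\cite{source})\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds in the last two rows apply to all $K$-admissible updates.

\section{Conclusion}
The precision-scaled reserve of~\cite{source} cannot be reduced in order by a better choice of channels. On the networks of Theorem~\ref{thm:greedy}, the repair step works for all labels, and greedy repair is asymptotically as accurate as any admissible update of the same rank $R=o(\sqrt{\log m})$. A uniform gate also limits how long the growth can continue. Near the initial prediction, the worst-case reserve is linear in $b$ until it reaches order $\log m$, and at that order exact interpolation becomes possible.

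Three questions remain. We do not know whether the factor $\log(mn\kappa)$ in Theorem~\ref{thm:cap} is needed for distant targets. As $\eps\to0$, we locate the cutoff only between orders $\log m/\log(1/\eps)$ and $\log m$. Finally, the lower bounds do not cover trainable biases or input weights, or updates beyond the bound $K$ fixed when the instance is built.

\end{document}
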